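# Weakly Decomposable Analysis Penalties Are Nearly Separable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Xu, Cai and Lai located the phase transition of one-dimensional total variation (TV) minimization by showing that TV, although not separable, is weakly decomposable at every signal. We ask how far from separable a penalty with this property can be. We prove that every weakly decomposable penalty $\|Bx\|_1$, with $B\in\mathbb R^{p\times n}$ of arbitrary rank and conditioning, is within a factor $O(\log^3 p\,\log n)$ of a weighted $\ell_1$ norm in an orthonormal basis. For operators with independent rows, and for graph TV in any coordinates, the factor is $O(\log n)$. This order is optimal, and one-dimensional TV attains it. The proof shows that weak decomposability forces the span of randomly sampled rows to absorb the other rows exponentially fast.

## I. Introduction

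Many structured signals are recovered from measurements $y=Ax^*$ by solving
$$\min_x\ f(x)\quad\text{s.t.}\quad y=Ax, \tag{1}$$
where $f(x)=\|Bx\|_1$ is an *analysis penalty*. The best understood penalties are the *separable* ones,
$$g(x)=\sum_{k=1}^n\omega_k|\langle e_k,x\rangle|, \tag{2}$$
in which $(e_k)$ is an orthonormal basis and $\omega_k\ge0$. For these, the phase transition of (1) under Gaussian measurements reduces to scalar integrals [2].

TV is not separable. Zhang, Xu, Cai and Lai [1] dealt with it by proving that it satisfies the weak decomposability condition of Foygel and Mackey [3] at every signal. This raises a question about the reach of their method: *how far from separable can a weakly decomposable analysis penalty be?* Two lines of work bear on it.

First, there are sufficient conditions and counterexamples. Weak decomposability at every signal is the condition MINSUB of Burger et al. [4], under which the gradient flow of $f$ coincides with its denoising path. It holds when $BB^T$ is diagonally dominant, a hypothesis also used by Tibshirani and Taylor [5]. Related conditions govern agglomerative regularization paths [6] and pattern recovery [7]. It can fail for tall operators [8] and for TV on graphs [9]. These results do not say what all weakly decomposable operators have in common.

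Second, particular penalties have been compared with particular bases. The relation between TV and Haar coefficients is classical [10], adapted Haar bases give sampling bounds for TV minimization [11], and spanning tree wavelets play a similar role on graphs [12]. Each construction uses the geometry of an underlying domain, which a general matrix does not have.

Our main contribution is to construct such a basis from weak decomposability alone. For every weakly decomposable analysis penalty with $p$ rows, we find a separable $g$ with
$$f\le g\le C\ln^3(2p)\,(1+\ln n)\,f,$$
where $C$ is absolute. The factor $\ln^3(2p)$ can be dropped for graph operators and for operators with independent rows. For one-dimensional TV, no orthonormal basis achieves a factor below $(\ln n)/\pi$. Thus, among weakly decomposable operators with polynomially many rows, the example of [1] is as far from separable as possible, up to the exponent of the logarithm. To our knowledge, no bound of this kind was known for general $B$.

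It is useful to compare this with [8], where weak decomposability is shown to fail for certain redundant operators. Such a failure leaves open whether a nearby penalty, perhaps in other coordinates, has the property. We show that for a typical frame of redundancy two, any replacement with $p$ rows must distort the penalty by a factor of order at least $\sqrt n/\ln(2p)$.

Section II fixes notation and describes the approach. Section III contains the statements and proofs, and Section IV concludes.

## II. Background

### A. Definitions and Notations

Let $b_1,\dots,b_p$ be the rows of $B$, all nonzero, and let $r$ be the rank. For $J\subseteq[p]=\{1,\dots,p\}$, write
$$f_J(x)=\sum_{j\in J}|\langle b_j,x\rangle|,\qquad f=f_{[p]}.$$
Let $\kappa(f)$ be the infimum of the numbers $\kappa$ for which $f\le g\le\kappa f$ for some $g$ of the form (2).

The *closure* $\operatorname{cl}(J)$ is the set of $j$ such that $b_j$ lies in the span of the rows indexed by $J$. We call $J$ a *flat* if $J=\operatorname{cl}(J)$. For a flat $J$, the *classes*
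$$Q_J(j)=\operatorname{cl}(J\cup\{j\})\setminus J,\qquad j\notin J,$$
partition $[p]\setminus J$.

Let $T_J=\{x:\langle b_j,x\rangle=0\text{ for all }j\in J\}$, and let $P_J$ be the orthogonal projection onto $T_J$. We write $P_j$ for $P_{\{j\}}$. If $J$ is a flat, the *restriction* of $f$ to the Euclidean space $T_J$ is the analysis penalty with the nonzero rows $P_Jb_j$, $j\notin J$.

We call $B$ *graphic* if it has the same column space as the weighted incidence matrix of a multigraph. This includes TV on any weighted graph and every $B$ with independent rows. The property survives invertible changes of variables. It also survives restriction, which contracts the edges in $J$.

### B. Weak Decomposability and Phase Transitions [1], [3]

**Definition 1.** A penalty $f$ is *weakly decomposable* if, for every $x$, there is $w_0\in\partial f(x)$ with $\langle w-w_0,w_0\rangle=0$ for all $w\in\partial f(x)$.

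Let $D(\mathcal C)$ be the mean squared distance from a standard Gaussian vector to $\mathcal C$. The phase transition of (1) lies at $D(\operatorname{cone}\partial f(x^*))$ [2]. Under weak decomposability, the square roots of this number and of $\min_{\lambda\ge0}D(\lambda\partial f(x^*))$ differ by at most an absolute constant [3]. The main lemma of [1] verifies the condition for $f(x)=\sum_i|x_{i+1}-x_i|$.

### C. Sensitivities and Lewis Weights [13], [14]

The *sensitivity* of row $j$ and the *total sensitivity* [13] are
$$s_j=\max_{f(x)\le1}|\langle b_j,x\rangle|,\qquad S=\sum_js_j .$$
They depend only on the column space of $B$. Clearly $s_j\le1$ and $S\ge1$. We also use the stochastic matrix
$$\nu(l,j)=\frac{|\langle b_j,b_l\rangle|}{f(b_l)}\le s_j, \tag{3}$$
and write $\nu(l,J)=\sum_{j\in J}\nu(l,j)$.

We need Lewis's theorem [14], in the form given in [15]. There are weights $\ell_j>0$ such that the operator $M=\sum_jb_jb_j^T/\ell_j$, inverted on the row space, satisfies $b_j^TM^{-1}b_j=\ell_j^2$ for every $j$. Put $K_{jl}=b_j^TM^{-1}b_l/(\ell_j\ell_l)$. Substitution and the Cauchy–Schwarz inequality give
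$$\sum_j\ell_j=r,\qquad |K_{jl}|\le1,\qquad \sum_j\ell_jK_{jl}^2=1,\qquad \sum_lK_{jl}\langle b_l,x\rangle=\frac{\langle b_j,x\rangle}{\ell_j}. \tag{4}$$

### D. Central Issue and Our Approach

The Euclidean norm is weakly decomposable and is a limit of analysis penalties, yet $\kappa(\|\cdot\|_2)=\sqrt n$. Any proof must therefore use the finiteness of the set of rows. The central issue is to exclude a redundant operator that imitates the Euclidean norm. Such an operator has total sensitivity $O(\sqrt n)$, whereas a separable norm has total sensitivity $n$.

We show that weak decomposability forces $S\ge r/(32\ln 2p)$. The argument follows the exponential growth of a random span, in the spirit of rank bounds for two-query linear codes [16].

We then select many nearly orthogonal rows on whose span $f$ behaves like an $\ell_1$ norm. This step adapts the random selection methods of Johnson and Schechtman [17] and Bourgain and Tzafriri [18], followed by Löwdin's symmetric orthogonalization [19]. Finally, we restrict $f$ to the orthogonal complement and repeat.

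## III. Main Result

We begin with a geometric form of Definition 1.

**Lemma 1.** *For an analysis penalty $f$, the following are equivalent:*

1. *$f$ is weakly decomposable.*
2. *$f(P_Jx)\le f(x)$ for all $J$ and $x$.*
3. *$f(P_jx)\le f(x)$ for all $j$ and $x$.*

*Every restriction of a weakly decomposable analysis penalty is weakly decomposable.*

*Proof.* Assume 1. We may take $J$ to be a flat. The points $x\in T_J$ at which no row outside $J$ vanishes are dense in $T_J$. At such a point,
$$\partial f(x)=\sum_{j\notin J}\operatorname{sgn}\langle b_j,x\rangle\,b_j+\sum_{j\in J}[-b_j,b_j].$$
The function $\langle\cdot,w_0\rangle$ is constant on this set, so $w_0\in T_J$. Hence $f(x+u)\ge f(x)+\langle w_0,u\rangle=f(x)$ for every $u\perp T_J$. By continuity this holds for all $x\in T_J$, which proves 2. Clearly 2 implies 3.

Assume 3. Recall that $\partial f(x)$ consists of the $w$ with $\langle w,\cdot\rangle\le f$ and $\langle w,x\rangle=f(x)$. Let $w_0$ be its element of least Euclidean norm, and suppose $\langle b_j,x\rangle=0$. Then
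$$\langle P_jw_0,z\rangle=\langle w_0,P_jz\rangle\le f(z)\quad\text{for all }z,$$
with equality at $z=x$. Thus $P_jw_0\in\partial f(x)$, and minimality forces $w_0\perp b_j$. Every difference $w-w_0$ of subgradients is a combination of such rows, so 1 holds.

Finally, property 2 for $f$ implies property 3 for each restriction. ∎

For one-dimensional TV, property 3 says that averaging two adjacent entries does not increase TV, which recovers the lemma of [1]. The property also holds whenever $f$ is invariant under reflection in each hyperplane $b_j^\perp$. The class therefore contains highly redundant operators, such as that of $\sum_{i<j}|x_i-x_j|$.

The next lemma says that adjoining a row to a flat at least doubles the weight of the flat, as measured from that row.

**Lemma 2.** *Let $f$ be weakly decomposable, let $J$ be a flat, and let $l\notin J$. Then*
$$\nu(l,J)\le\nu(l,Q_J(l)).$$
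*In particular, $\nu(l,J)\le1/2$.*

*Proof.* Put $Q=Q_J(l)$ and $F=J\cup Q$. Since $F$ is a flat, there is $z\in T_F$ on which no row outside $F$ vanishes. For each fixed $u$ and all large $t$,
$$f(u+tz)+f(u-tz)=2f_F(u)+2tf(z).$$
The projection $P_l$ fixes $z$. Applying Lemma 1 to $u\pm tz$ and adding, we obtain
$$f_F(P_lu)\le f_F(u)\quad\text{for all }u. \tag{5}$$

As $b_l$ is outside the span of the rows in $J$, we can choose $x$ with $\langle b_l,x\rangle=0$ and $\langle b_j,x\rangle=\langle b_j,b_l\rangle$ for all $j\in J$. Take $u=x-b_l$ in (5). Then $P_lu=x$ and $f_J(u)=0$, so
$$f_J(b_l)+f_Q(x)\le f_Q(x-b_l)\le f_Q(x)+f_Q(b_l).$$
Cancel $f_Q(x)$ and divide by $f(b_l)$. ∎

We now turn this local inequality into a bound on the rank.

**Lemma 3.** *If $f$ is weakly decomposable, then*
$$S\ge\frac{r}{32\ln(2p)}.$$
*If $B$ is graphic, then $S\ge r/2$.*

*Proof.* Put $\rho_j=s_j+1/p$, $\rho(Q)=\sum_{j\in Q}\rho_j$, and $R=S+1$. Define random flats $J_0=\emptyset,J_1,J_2,\dots$ as follows. At each step, draw an index $j$ with probability $\rho_j/R$ and replace the current flat $J$ by $\operatorname{cl}(J\cup\{j\})$. Thus each class $Q$ of $J$ is adjoined with probability $\rho(Q)/R$.

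For the current flat $J$, define
$$\mu_l=\nu(l,J)+\frac1p,\qquad \Psi_l=\begin{cases}1/\mu_l,&l\notin J,\\0,&l\in J.\end{cases}$$
By (3) and Lemma 2, every class $Q$ satisfies
$$\rho(Q)\ge\nu(l,Q)\ \text{ for all }l,\qquad \rho(Q)\ge\mu_j\ \text{ for all }j\in Q. \tag{6}$$

Fix $l\notin J$, and let $\Psi_l'$ be the value of $\Psi_l$ after one step. If $Q$ is adjoined, then $\Psi_l'\le1/(\mu_l+\nu(l,Q))$. Using the two parts of (6) in turn,
$$
\begin{aligned}
R\,\mathbb E[\Psi_l-\Psi_l'\mid J]
&\ge\Psi_l\sum_Q\frac{\rho(Q)\,\nu(l,Q)}{\mu_l+\nu(l,Q)}\\
&\ge\Psi_l\sum_Q\nu(l,Q)\frac{\rho(Q)}{\mu_l+\rho(Q)}\\
&\ge\Psi_l\sum_{j\notin J}\nu(l,j)\frac{\mu_j}{\mu_l+\mu_j}
=\sum_{j\notin J}\nu(l,j)\frac{\Psi_l^2}{\Psi_l+\Psi_j}.
\end{aligned}
$$
For $a,b>0$ we have $a^2/(a+b)\ge(3a-b)/4$. Also $\sum_{j\notin J}\nu(l,j)\ge1/2$ by Lemma 2. Therefore
$$\mathbb E[\Psi_l'\mid J]\le\Big(1-\frac3{8R}\Big)\Psi_l+\frac1{4R}\sum_j\nu(l,j)\Psi_j. \tag{7}$$
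This also holds for $l\in J$, since then $\Psi_l=\Psi_l'=0$.

Let $a_t=\max_l\mathbb E\Psi_l(J_t)$. Then $a_0=p$, and (7) gives $a_{t+1}\le(1-\frac1{8R})a_t$.

Each step raises the rank by at most one, so some row lies outside $J_{r-1}$. By Lemma 2, that row has $\Psi_l\ge(1/2+1/p)^{-1}\ge2/3$. Hence
$$\frac23\le\sum_l\mathbb E\Psi_l(J_{r-1})\le p^2\exp\Big(-\frac{r-1}{8R}\Big).$$
Since $S\ge1$ and $R\le2S$, we conclude that
$$r\le1+16S\ln(3p^2/2)\le32S\ln(2p).$$

For the second claim, we may assume that $B$ is a weighted incidence matrix. Testing on the indicator of a non-isolated vertex shows that the sensitivities of its edges sum to at least one. There are more than $r$ such vertices, and each edge meets two of them. ∎

The last lemma constructs one level of the basis. Put
$$y_j=\frac{b_j}{f(b_j)},\qquad \sigma_j=\langle b_j,y_j\rangle\le1.$$
Then $f(y_j)=1$ and $x-P_jx=\langle b_j,x\rangle y_j/\sigma_j$. If $f$ is weakly decomposable, Lemma 1 gives $f(x-P_jx)\le2f(x)$, and so
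$$\sigma_j\ge s_j/2. \tag{8}$$

**Lemma 4.** *Let $f$ be weakly decomposable, of rank $r\ge1$, and suppose $S\ge4\eta r$ with $0<\eta\le1$. There are at least $\eta^2r/96$ independent rows whose span has an orthonormal basis $(e_k)$ satisfying*
$$\sum_kf(e_k)|\langle e_k,x\rangle|\le\frac{10}{\eta}f(x)\quad\text{for all }x. \tag{9}$$

*Proof.* *Step 1: Selection of rows.* Let $\eta_j=\sigma_j/\ell_j$ and $G=\{j:\eta_j\ge\eta\}$. By (4) and (8),
$$\sum_{j\in G}\sigma_j\ge2\eta r-\eta r=\eta r.$$
For $j\in G$, define
$$\phi_j(l)=\begin{cases}|K_{jl}|/\eta_j,&|K_{jl}|\ge\eta_j/2,\\0,&\text{otherwise}.\end{cases}$$
These functions satisfy
$$\phi_j(l)\le\frac1\eta,\qquad \sum_l\phi_j(l)\nu(j,l)\ge\frac12,\qquad \sum_{j\in G}\sigma_j\phi_j(l)\le\frac2\eta. \tag{10}$$
The first bound follows from $|K_{jl}|\le1$. For the second, (4) with $x=y_j$ gives $\sum_l|K_{jl}|\nu(j,l)\ge\eta_j$, and the terms with $|K_{jl}|<\eta_j/2$ contribute at most $\eta_j/2$. The third follows from $\sigma_j\phi_j(l)\le2\ell_jK_{jl}^2/\eta_j$ and (4).

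For $j,k\in G$, set
$$\Gamma_{kj}=\frac{\langle b_k,y_j\rangle}{\sigma_k},\qquad H_{kj}=|\Gamma_{kj}|+\sum_l\phi_k(l)\nu(j,l).$$
Since $f(y_j)=1$, (10) gives
$$\sum_{k\in G}\sigma_kH_{kj}\le1+2/\eta\le3/\eta.$$

Sample each $k\in G$ independently with probability $\eta\sigma_k/48$. Retain a sampled $j$ if the sum of $H_{kj}$ over the other sampled indices is at most $1/8$. This sum has mean at most $1/16$ and is independent of whether $j$ is sampled. By Markov's inequality, the expected number retained is at least $\eta^2r/96$. Hence there is $J\subseteq G$ with
$$|J|\ge\frac{\eta^2r}{96},\qquad \sum_{k\in J\setminus\{j\}}H_{kj}\le\frac18\quad\text{for all }j\in J. \tag{11}$$

*Step 2: An $\ell_1$ lower bound.* Let $Y$ have the columns $y_j$, $j\in J$, and let $c\in\mathbb R^J$. Fix $l$, and choose $i\in J$ maximizing $\phi_i(l)$. Then
$$
\begin{aligned}
\frac1\eta|\langle b_l,Yc\rangle|
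&\ge\phi_i(l)\Big(|c_i|\nu(i,l)-\sum_{j\in J\setminus\{i\}}|c_j|\nu(j,l)\Big)\\
&\ge\sum_{j\in J}|c_j|\nu(j,l)\Big(\phi_j(l)-2\sum_{k\in J\setminus\{j\}}\phi_k(l)\Big).
\end{aligned}
$$
The second line uses $\phi_j(l)-2\phi_i(l)\le-\phi_i(l)$ for $j\ne i$. Summing over $l$ and applying (10) and (11), we get
$$f(Yc)\ge\frac\eta4\|c\|_1. \tag{12}$$
In particular, the selected rows are independent.

*Step 3: Orthogonalization.* Restrict $\Gamma$ to $J\times J$, and let $\Lambda=\operatorname{diag}(\|y_j\|_2^2)$. Then $\Gamma=\Lambda^{-1}Y^TY$. Its diagonal entries equal one, so (11) gives $\|\Gamma-I\|_{1\to1}\le1/8$. The binomial series therefore defines matrices $\Gamma^{\pm1/2}$ with
$$\|\Gamma^{\pm1/2}\|_{1\to1}\le\sqrt{8/7}.$$
The identity $\Gamma^T\Lambda=\Lambda\Gamma$ passes to these power series. Consequently $Z=Y\Gamma^{-1/2}$ satisfies $Z^TZ=\Lambda$. Its columns $z_k$ are orthogonal, and $f(z_k)\le\sqrt{8/7}$ because each $f(y_j)=1$. Put $e_k=z_k/\|z_k\|_2$.

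Given $x$, write $x-P_Jx=Yc=Zd$, where $d=\Gamma^{1/2}c$. By (12) and Lemma 1,
$$\sum_kf(e_k)|\langle e_k,x\rangle|=\sum_k|d_k|f(z_k)\le\frac87\|c\|_1\le\frac{32}{7\eta}f(x-P_Jx)\le\frac{64}{7\eta}f(x).$$
This proves (9). ∎

We can now prove the main theorem.

**Theorem 1.** *Let $f(x)=\|Bx\|_1$ be weakly decomposable, with $B\in\mathbb R^{p\times n}$. Put $\eta=1/(128\ln 2p)$, or $\eta=1/8$ if $B$ is graphic.*

*(a) There is an orthonormal basis $(e_k)$ of $\mathbb R^n$ such that, for all $x$,*
$$f(x)\le\sum_kf(e_k)|\langle e_k,x\rangle|\le\frac{960(1+\ln n)}{\eta^3}f(x).$$

*(b) There is a random orthonormal basis for which the left inequality always holds and, for all $x$,*
$$\mathbb E\sum_kf(e_k)|\langle e_k,x\rangle|\le\frac{1+\ln n}{2\eta}f(x).$$

*Proof.* The left inequality is the triangle inequality and holds in every orthonormal basis.

Every restriction of $f$ has at most $p$ rows, is weakly decomposable by Lemma 1, and is graphic if $B$ is. By Lemma 3, its total sensitivity is at least $4\eta$ times its rank.

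(a) Apply Lemma 4, restrict $f$ to the orthogonal complement of the vectors obtained, and repeat until only $\ker B$ remains. Complete the basis with vectors in $\ker B$, which receive weight zero.

Suppose a round takes place in $T_J$. Its vectors satisfy $\langle e_k,x\rangle=\langle e_k,P_Jx\rangle$, so they contribute at most
$$\frac{10}\eta f(P_Jx)\le\frac{10}\eta f(x).$$
Each round multiplies the rank by at most $1-\eta^2/96$. There are thus at most $1+96\eta^{-2}\ln n$ rounds, and summing proves (a).

(b) Choose one row $j$ with probability proportional to $\sigma_j$, and put $e=b_j/\|b_j\|_2$. Then $f(e)|\langle e,x\rangle|=|\langle b_j,x\rangle|/\sigma_j$. By (8), the mean of this quantity is
$$\frac{f(x)}{\sum_j\sigma_j}\le\frac{f(x)}{2\eta r}.$$
Restrict to $e^\perp$ and repeat, completing the basis in $\ker B$ as before. By Lemma 1, the step at rank $m$ contributes at most $f(x)/(2\eta m)$ in expectation. Summing over $m\le r$ proves (b). ∎

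The logarithm cannot be removed.

**Theorem 2.** *For $f(x)=\sum_{i<n}|x_i-x_{i+1}|$ and $n\ge2$,*
$$\kappa(f)\ge\frac{\ln n}{\pi}.$$
*The same bound holds for random separable $g$ with $f\le g$ and $\mathbb Eg\le\kappa f$.*

*Proof.* Let $g$ be as in (2), with $f\le g\le\kappa f$. Then $\omega_k\ge f(e_k)$, and $g$ vanishes on constant vectors. It follows that one basis vector, say $e_n$, is constant.

For $k<n$, let $v_k(i)=\sum_{j\le i}e_k(j)$. Then $v_k(0)=v_k(n)=0$ and $e_k=B^Tv_k$, where $(Bx)_i=x_i-x_{i+1}$. Each indicator $\mathbf 1_{[i]}$, $1\le i<n$, has TV equal to one. Summing over these signals gives
$$(n-1)\kappa\ge\sum_{i<n}g(\mathbf 1_{[i]})\ge\sum_{k<n}f(e_k)\|v_k\|_1. \tag{13}$$

We have $1=\langle Be_k,v_k\rangle\le f(e_k)\|v_k\|_\infty$. By Cauchy–Schwarz,
$$2\|v_k\|_\infty^2\le\sum_{i=1}^n|v_k(i)^2-v_k(i-1)^2|\le2\|v_k\|_2.$$
Together with $\|v_k\|_2^2\le\|v_k\|_1\|v_k\|_\infty$, these bounds give
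$$f(e_k)\|v_k\|_1\ge\frac{\|v_k\|_2^2}{\|v_k\|_\infty^2}\ge\|v_k\|_2.$$

Let $L=B^TB$ act on the vectors with zero sum. Its eigenvalues are $4\sin^2(\pi m/2n)$, $1\le m<n$. Moreover,
$$\|v_k\|_2=\|L^{-1/2}e_k\|_2\ge\langle e_k,L^{-1/2}e_k\rangle.$$
The right side of (13) is therefore at least
$$\operatorname{tr}L^{-1/2}=\sum_{m=1}^{n-1}\frac1{2\sin(\pi m/2n)}\ge\frac n\pi\ln n.$$
A random $g$ vanishes on constants almost surely, so the same proof applies after taking expectations in (13). ∎

We record two consequences. The first concerns redundant frames and allows any change of coordinates.

**Corollary 1.** *Let $f$ be an analysis penalty with $p$ rows that becomes weakly decomposable after an invertible linear change of variables. If $\|x\|_2\le f(x)\le\Delta\|x\|_2$ for all $x\in\mathbb R^n$, then*
$$\Delta\ge\frac{\sqrt n}{41\ln(2p)}.$$

*Proof.* A change of variables preserves $S$, so $n\le32S\ln(2p)$ by Lemma 3. The lower bound on $f$ gives $s_j\le\|b_j\|_2$. For a standard Gaussian vector $\xi$,
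$$S\le\sum_j\|b_j\|_2=\sqrt{\pi/2}\;\mathbb Ef(\xi)\le\Delta\sqrt{\pi n/2}.$$
Combining the two inequalities proves the claim. ∎

Let $F\in\mathbb R^{2n\times n}$ have orthonormal columns spanning a uniformly random subspace. By Kashin's theorem [20], with probability tending to one, $\|Fx\|_1$ is within an absolute factor of $\sqrt n\|x\|_2$ for all $x$. Any weakly decomposable substitute with $p$ rows thus distorts this penalty by at least $c\sqrt n/\ln(2p)$. A multiple of the ordinary $\ell_1$ norm already achieves $O(\sqrt n)$.

The second consequence concerns (1). Let $\mathcal E_f(A)$ be the supremum of $\|\hat x-x^*\|_2$ over all $x^*$ with $f(x^*)\le1$ and all minimizers $\hat x$ of (1).

**Corollary 2.** *Let $g$ be the separable penalty in Theorem 1(a), and let $\kappa$ be the factor there. For every matrix $A$,*
$$\tfrac12\mathcal E_g(A)\le\mathcal E_f(A)\le2\kappa\,\mathcal E_g(A).$$

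*Proof.* Put $d_f=\sup\{\|h\|_2:Ah=0,\ f(h)\le1\}$. If $x^*\in\ker A$, then zero is a minimizer, so $\mathcal E_f(A)\ge d_f$. Every minimizer satisfies $f(\hat x-x^*)\le2f(x^*)$, so $\mathcal E_f(A)\le2d_f$. The same holds for $g$, and $d_g\le d_f\le\kappa d_g$. ∎

Corollary 2 compares worst-case errors. It does not compare exact-recovery thresholds at individual signals, because equivalent penalties can have different descent cones.

## IV. Conclusion

An analysis penalty with polynomially many rows can be weakly decomposable only if it is separable up to a polylogarithmic factor. Among weakly decomposable graphic operators, the largest possible factor has order exactly $\log n$, and one-dimensional TV attains that order.

For general operators a gap remains. The lower bound is of order $\log n$, while the upper bounds are $O(\log^3p\,\log n)$ for a single basis and $O(\log p\,\log n)$ for a random one. If the logarithm in Lemma 3 can be replaced by a constant, the proof of Theorem 1 gives $O(\log n)$ for every $p$. We leave this open.
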